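\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Learning Two-layer Neural Networks by Solving for a Multiplication Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ge, Kuditipudi, Li and Wang that a
non-degenerate two-layer ReLU network
\[
y=A\sigma(Wx)+\xi
\]
can be learned in polynomial time whenever the input $x$ is symmetric.

We solve for the rule that multiplies two output vectors coordinate by
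coordinate in the hidden basis. Because $\sigma(t)\sigma(-t)=0$, this rule is the
unique solution of an explicit linear system. One eigendecomposition then splits
$\E[y]$ into the columns of $A$, up to positive scaling. The same computation
covers noisy and noiseless labels, and the whole finite-sample analysis takes
about a page.
\end{abstract}

\section{Introduction}

Many provable algorithms for learning neural networks need Gaussian inputs. A
notable exception is due to Ge, Kuditipudi, Li and Wang \cite{GKLW}. In their
model the learner sees pairs $(x,y)$ with
\begin{equation}\label{eq:model}
y=A\sigma(Wx)+\xi ,
\end{equation}
where $W\in\R^{k\times d}$ and $A\in\R^{k\times k}$ are unknown,
$\sigma(t)=\max\{t,0\}$ acts on each coordinate, and $\xi$ is noise. Apart from
non-degeneracy, they ask only that $x$ and $-x$ have the same distribution.

Their algorithm sets up homogeneous linear equations with a $k$-dimensional
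solution space. Much of their proof goes into passing from this space to the
network. It controls a perturbed null space by Wedin's theorem, aligns two bases,
inverts a random element of the space, separates ratios of correlated Gaussians,
tests $k$ signs, and solves $k$ single-layer problems on fresh samples.

In this paper we remove these steps by changing the unknown. We look for a
commutative \emph{product} on $\R^k$, and we add one inhomogeneous equation, which
says that $\E[y]$ is its identity element. The solution is then unique, so least
squares finds it stably. Multiplication by any vector is diagonal in the hidden
basis, so an ordinary eigendecomposition finds the directions of that basis. The
identity element is the sum of the basis vectors, which fixes their signs and
lengths.

\subsection{Our Results}

We reprove the main theorem of \cite{GKLW}, in both its exact and its
finite-sample form.

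\begin{theorem}[informal]\label{thm:inf1}
For a non-degenerate network \eqref{eq:model} with symmetric input, a network of
the same size computing the same function can be found in $\poly(d)$ time from the
moments of $(x,y)$ of order at most $4$.
\end{theorem}

\begin{theorem}[informal]\label{thm:inf2}
In the same setting, $\poly(d,1/\epsilon)$ samples and time suffice to recover the
function to accuracy $\epsilon$, and also the weights up to permutation and
positive scaling.
\end{theorem}

The formal versions are Theorems~\ref{thm:exact} and~\ref{thm:robust}. They give
the guarantees of \cite[Theorems 4, 5 and 7]{GKLW} for our algorithm, with no
additional assumption. In the second, bounded inputs and noise are relaxed to
bounded eighth moments.

Ge et al.\ support their non-degeneracy assumption with a separate smoothed
analysis. The main theorem does not depend on it, but we include a short proof
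for completeness.

\begin{theorem}[informal]\label{thm:inf3}
If $k\le d/7$, a small random perturbation of $A$, $W$ and the input distribution
produces, with high probability, an instance to which Theorem~\ref{thm:inf2}
applies.
\end{theorem}

Section~\ref{sec:prelim} fixes the model and notation. Section~\ref{sec:alg}
contains the algorithm and the complete proof of Theorem~\ref{thm:inf1}.
Theorems~\ref{thm:inf2} and~\ref{thm:inf3} are proved in
Appendices~\ref{sec:robust} and~\ref{sec:smooth}.

\subsection{Related Work}

\paragraph{Symmetric inputs}
Goel, Klivans and Meka \cite{GKM} observed that symmetry removes the ReLU from
$\E[yx^\top]$; this is our Lemma~\ref{lem:linear}. The closest work is
\cite{GKLW}, and we know of no other proof of its theorem. The distinguishing
matrix is theirs. Our identity \eqref{eq:key} is a vector-valued form of their
``pure neuron detector'' \cite[Lemmas 3 and 9]{GKLW}, which becomes a few lines
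once it is factored as we do here. They also use $\E[y]$, but only to test signs
at the end. Our contribution is to make $\E[y]$ the identity of a product and to
solve for that product.

\paragraph{Other settings}
Bakshi, Jayaram and Woodruff \cite{BJW} learn the same architecture under Gaussian
inputs by different methods. Their extension to symmetric inputs calls the
algorithm of \cite{GKLW}. The recent polynomial-time results \cite{DDWZ,Zheng}
concern a different model, positive linear combinations of ReLUs.

\paragraph{Tensor decomposition and multiplication matrices}
The algorithm of \cite{GKLW} is modeled on FOOBI \cite{DCC}, and its analysis
quotes the stability of simultaneous diagonalization from \cite{BCMV}. The
elementary Gershgorin argument in our Appendix~\ref{sec:robust} is standard and
is also an ingredient of \cite{BCMV}. Diagonalizing a random multiplication
operator is the classical eigenvalue method for polynomial systems
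\cite{AS,CGT}. Nie \cite{Nie} and Nie, Wang and Zheng \cite{NWZ} decompose tensors
by computing such operators from linear equations.

\paragraph{Smoothed analysis}
Appendix~\ref{sec:smooth} uses the leave-one-out distance \cite{RV} and the
decoupling strategy of \cite{MSS,GKLW}. Bounds like Lemma~\ref{lem:bilinear} are
known for tensors of every order \cite{BCMV,BCPV}. The saving there comes mainly
from treating Gaussian inputs deterministically.

\section{Preliminaries}\label{sec:prelim}

\subsection{Network Model}

The data follow \eqref{eq:model} with $k\le d$. The input $x$ has a symmetric
distribution $\D$ with $\E\|x\|^4<\infty$. The noise is independent of $x$, with
$\E[\xi]=0$ and $\E\|\xi\|^2<\infty$. We write $a_i$ for the columns of $A$ and
$w_i^\top$ for the rows of $W$. Since $\sigma$ is positively homogeneous, we take
$\|w_i\|=1$, except in Appendix~\ref{sec:smooth}. Put
\[
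\Sigma=\E[xx^\top],\qquad \mu=\E[y],\qquad B=AW,\qquad m_i=\E[\sigma(w_i^\top x)].
\]

\subsection{Notations}

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the
Frobenius norm, and $\smin$ is the least singular value. We identify $v\otimes v'$
with the matrix $vv'^\top$ when convenient.

A \emph{product} is a symmetric bilinear map $P:\R^k\times\R^k\to\R^k$. We do not
require associativity, so products form a vector space of dimension
$k^2(k+1)/2$. The norm of a product is the Euclidean norm of its coefficients in
the standard basis. We write $P(v,\cdot)$ for the $k\times k$ matrix of the map
$v'\mapsto P(v,v')$.

As in \cite{GKLW}, algorithms use real arithmetic, and eigendecomposition counts
as a polynomial-time operation.

\subsection{Distinguishing Matrix}

\begin{definition}[\cite{GKLW}]
For $i<j$ let $F_{ij}(x)=\min\{(w_i^\top x)(w_j^\top x),0\}$. The
\emph{distinguishing matrix} $N$ has the $\binom k2$ columns
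$N_{ij}=\E[F_{ij}(x)\,x\otimes x]\in\R^{d^2}$. The \emph{augmented distinguishing
matrix} $M$ has these columns and one more, $M_0=\E[x\otimes x]$.
\end{definition}

We use the test function $\phi(x)=x\otimes x-\E[x\otimes x]$ and the matrix $C$
with columns $C_{ij}=\E[F_{ij}(x)\phi(x)]$. For every vector $c$ we have
$Cc=Nc+c_0M_0$, where $c_0=-\sum_{i<j}c_{ij}\E[F_{ij}]$. Hence
\begin{equation}\label{eq:C}
\|Cc\|\ge\smin(M)\|c\| .
\end{equation}
When $\xi=0$ we may instead take $\phi(x)=x\otimes x$, so that $C=N$. We call this
choice the \emph{uncentered variant}.

\section{Our Algorithm}\label{sec:alg}

Throughout this section $A$ and $\Sigma$ are invertible.

\subsection{Warm-up: Learning the Linear Part}

\begin{lemma}\label{lem:linear}
We have $B\Sigma=2\E[yx^\top]$, and $m_i=\frac12\E|w_i^\top x|>0$ for every $i$.
\end{lemma}

\begin{proof}
Write $\sigma(t)=(t+|t|)/2$. The functions $|w_i^\top x|\,x$ and $w_i^\top x$ are
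odd, so they have mean zero. Together with $\E[\xi x^\top]=0$ this gives both
formulas. Positivity follows from $w_i^\top\Sigma w_i>0$.
\end{proof}

So linear regression finds $B=AW$, and it remains to factor it. We aim at the
scaling in which every hidden unit has mean one. Let
\[
U=A\diag(m),\qquad V=\diag(m)^{-1}W,
\]
and let $u_i=m_ia_i$ be the columns of $U$. They form a basis of $\R^k$, and
\begin{equation}\label{eq:scale}
U\sigma(Vx)=A\sigma(Wx),\qquad UV=B,\qquad \mu=u_1+\dots+u_k .
\end{equation}

\subsection{Learning Two-layer Networks}

Let $P_*$ be coordinatewise multiplication in this basis:
\[
P_*(u_i,u_i)=u_i,\qquad P_*(u_i,u_j)=0\quad(i\ne j).
\]
Two of its properties are visible in the data. First, $\mu$ is its identity
element. Second, in the absence of noise $y-Bx$ is the output on the input $-x$.
No hidden unit is active on both $x$ and $-x$, so $P_*(y,y-Bx)=0$. These two
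properties determine $P_*$, even if the second is only tested against $\phi$.

\begin{lemma}\label{lem:product}
Every product $P$ satisfies
\begin{align}
\E\big[P(y,y-Bx)\,\phi(x)^\top\big]&=-\sum_{i<j}P(a_i,a_j)\,C_{ij}^\top ,\label{eq:key}\\
P(\mu,u_i)&=P(u_i,u_i)+\sum_{j\ne i}P(u_i,u_j).\label{eq:unit}
\end{align}
Consequently, if $C$ has full column rank, then $P_*$ is the unique product that
solves the linear system
\begin{equation}\label{eq:system}
\E\big[P(y,y-Bx)\,\phi(x)^\top\big]=0,\qquad P(\mu,\cdot)=I_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=Wx$. Since $\sigma(h)-h=\sigma(-h)$, we have $y-Bx=A\sigma(-h)+\xi$. The
noise contributes nothing to the left side of \eqref{eq:key}: the terms linear in
$\xi$ have mean zero, and the quadratic term gives
$\E[P(\xi,\xi)]\,\E[\phi]^\top=0$. What remains is
\[
P\big(A\sigma(h),A\sigma(-h)\big)=\sum_{i,j}\sigma(h_i)\sigma(-h_j)\,P(a_i,a_j)
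=-\sum_{i<j}F_{ij}(x)\,P(a_i,a_j),
\]
because $\sigma(t)\sigma(-t)=0$ and
$\sigma(s)\sigma(-t)+\sigma(t)\sigma(-s)=-\min\{st,0\}$. Multiplying by
$\phi(x)^\top$ and averaging gives \eqref{eq:key}. Equation \eqref{eq:unit} follows
from $\mu=\sum_ju_j$.

If the $C_{ij}$ are linearly independent, then by \eqref{eq:key} the first equation
of \eqref{eq:system} says exactly that $P(u_i,u_j)=0$ for $i\neq j$. By
\eqref{eq:unit}, the second then says exactly that $P(u_i,u_i)=u_i$ for all $i$.
\end{proof}

\subsection{Detailed Algorithm and Guarantees}

System \eqref{eq:system} has $O(d^3)$ equations and unknowns. Its coefficients are
explicit polynomials in $B$ and the moments of $(x,y)$ of order at most $4$. So
Algorithm~\ref{alg:main} runs in polynomial time. Given samples, it uses empirical
moments throughout, and it reports failure if a step is undefined.

\begin{algorithm}[ht]
\caption{Learning a Two-layer Network from Its Multiplication Table}\label{alg:main}
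\begin{algorithmic}[1]
\REQUIRE Exact or empirical moments of $(x,y)$ of order at most $4$.
\STATE Set $\hat\mu=\E[y]$ and $\hat B=2\E[yx^\top]\,\E[xx^\top]^{-1}$.
\STATE Let $\hat P$ be the least-squares solution of \eqref{eq:system}, with
$\hat\mu,\hat B$ in place of $\mu,B$.
\STATE Draw $g\sim\mathcal N(0,I_k)$. Let the columns of $R$ be a real eigenbasis of
$\hat P(g,\cdot)$.
\STATE Split $\hat\mu$ along this basis: $\hat U=R\diag(R^{-1}\hat\mu)$.
\RETURN $\hat U$ and $\hat V=\hat U^{-1}\hat B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Suppose $A$, $\Sigma$ and $M$ have full rank. Given exact moments,
Algorithm~\ref{alg:main} almost surely returns $(U,V)$, up to the order of the
hidden units. In particular $\hat U\sigma(\hat Vx)=A\sigma(Wx)$ for all $x\in\R^d$.
If $\xi=0$, the uncentered variant does the same with the assumption on $M$
replaced by full rank of $N$.
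\end{theorem}

\begin{proof}
In both cases $C$ has full column rank, so Lemmas~\ref{lem:linear}
and~\ref{lem:product} give $\hat B=B$ and $\hat P=P_*$. Write $g=\sum_it_iu_i$. Then
$P_*(g,u_i)=t_iu_i$. The vector $t=U^{-1}g$ has a density, so its entries are almost
surely distinct, and the eigenspaces are the lines $\R u_i$. By \eqref{eq:scale},
the components of $\mu$ on these lines are the $u_i$ themselves, and $U^{-1}B=V$.
\end{proof}

\paragraph{More outputs than hidden units}
Suppose $A\in\R^{\ell\times k}$ and $W$ both have rank $k$. Then $A$ has the same
column space as the known matrix $B$. As in \cite[Theorem 6]{GKLW}, take an
orthonormal basis $O\in\R^{\ell\times k}$ of this space, run the algorithm on
$(x,O^\top y)$, and return $(O\hat U,\hat V)$.

\paragraph{The original algorithm}
Although we do not need it, \eqref{eq:key} also shows that Algorithms 2 and 3 of
\cite{GKLW} are correct on exact moments. Apply it to the scalar form
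$P(v,v')=v^\top Xv'$ with $X$ symmetric. The left side is minus their linearized
detector, whose kernel is therefore $\{X:A^\top XA\text{ is diagonal}\}$.
Independent Gaussian elements $X,Y$ of this kernel almost surely satisfy
$XY^{-1}=A^{-\top}DA^\top$, with $D$ diagonal and its entries distinct. The
eigenvectors $z_i$ thus satisfy $A^\top z_i=c_ie_i$ with $c_i\ne0$. Their sign test
makes $z_i^\top\mu=c_im_i$ positive, and their last steps return the weights
$B^\top z_i=c_iw_i$ and $a_i/c_i$.

\section{Conclusion}

A non-degenerate two-layer ReLU network with symmetric input can be read off from a
multiplication table, and the table solves a linear system of full column rank.
Symmetry enters only in Lemma~\ref{lem:linear}, so another way to estimate $AW$
would extend the method to other inputs. We have not optimized the polynomial
bounds or run experiments. The questions raised in \cite{GKLW} about biases, and
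about networks with fewer outputs than hidden units, are not addressed here.

\appendix

\section{Robustness of Main Algorithm}\label{sec:robust}

\begin{theorem}\label{thm:robust}
Suppose that $\|A\|$, $(\E\|x\|^8)^{1/8}$ and $(\E\|\xi\|^8)^{1/8}$ are at most
$\Gamma$, and that $\smin(M)\ge\alpha$, $\smin(A)\ge\beta$ and
$\smin(\Sigma)\ge\gamma$, where $\alpha,\beta,\gamma>0$. Let
$\epsilon,\delta\in(0,1)$ and
\[
K=\max\{2,\,d,\,\Gamma,\,1/\alpha,\,1/\beta,\,1/\gamma,\,1/\delta\}.
\]
There is an absolute constant $c$ with the following property. Given
$n\ge K^c/\epsilon^2$ independent samples, with probability at least $1-\delta$ the
output of Algorithm~\ref{alg:main} satisfies, after reordering the hidden units,
\[
\|\hat U-U\|\le\epsilon,\qquad\|\hat V-V\|\le\epsilon,\qquad
\|\hat U\sigma(\hat Vx)-A\sigma(Wx)\|\le\epsilon\|x\|\quad\text{for all }x\in\R^d .
\]
\end{theorem}

In \cite[Theorem 7]{GKLW} the inputs satisfy $\|x\|\le\Gamma$. Replacing $\epsilon$
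by $\epsilon/K$ gives the uniform error bound stated there.

We write $a\lesssim b$ if $a\le K^{O(1)}b$, with an absolute constant in the
exponent. Let $\eta=\epsilon K^{-c_0}$, and write $\hat X\approx X$ if
$\|\hat X-X\|\lesssim\eta$. These symbols are used a fixed number of times, and their
exponents do not depend on $c_0$. We take $c_0$ to be a large absolute constant.
Then each quantity shown to be $\lesssim\eta$ is below $\epsilon$, and below a quarter
of each quantity shown to be $\gtrsim1$. All dimensions are $\lesssim1$, so entrywise,
Frobenius and spectral norms are interchangeable.

\begin{lemma}\label{lem:ls}
Let $T$ be a linear map with $\|Tv\|\gtrsim\|v\|$ for all $v$, and let $Tp=b$ with
$\|p\|\lesssim1$. If $\hat T\approx T$ and $\hat b\approx b$, then $\hat T$ is
injective, and the least-squares solution of $\hat T\hat p=\hat b$ satisfies
$\hat p\approx p$.
\end{lemma}

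\begin{proof}
We have $\smin(\hat T)\ge\smin(T)/2$, and
$\hat p-p=\hat T^{+}\big((\hat b-b)-(\hat T-T)p\big)$, where $\hat T^+$ is the
pseudoinverse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Clearly $m_i\le\Gamma$. With $h_i=w_i^\top x$, H\"older's inequality gives
\[
\gamma\le\E[h_i^2]\le(\E|h_i|)^{2/3}(\E[h_i^4])^{1/3}\le(2m_i)^{2/3}\Gamma^{4/3},
\]
so $m_i\gtrsim1$. Hence $U$, $U^{-1}$, $V$, $B$ and $P_*$ all have norm $\lesssim1$.

\emph{The random events.} There are $\lesssim1$ monomials of degree at most $4$ in
$(x,y)$. Each has second moment $\lesssim1$, since
$\|y\|\le\Gamma\sqrt k\,\|x\|+\|\xi\|$. If $c$ is large in terms of $c_0$, Chebyshev's
inequality shows that all their empirical means are accurate to within $\eta$, except
with probability $\delta/3$.

Let $t=U^{-1}g$. For $i\ne j$, the Gaussian $t_i-t_j$ has standard deviation at least
$1/\|U\|$, so $\Pr[|t_i-t_j|\le s]\le s\|U\|$. By a union bound and Markov's
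inequality, except with probability $2\delta/3$ we have
\[
|t_i-t_j|\ge\frac{\delta}{3k^2\|U\|}\gtrsim1\quad(i\neq j),\qquad
\|g\|^2\le\frac{3k}{\delta}\lesssim1 .
\]
Assume all these events. The rest of the proof is deterministic.

\emph{Lines 1 and 2.} We have $\hat\mu\approx\mu$, and Lemma~\ref{lem:ls} applied to
$B\Sigma=2\E[yx^\top]$ gives $\hat B\approx B$. Let $T(P)$ be the pair of left sides in
\eqref{eq:system}, with the Frobenius norm. Each coefficient of $T$ is a sum of
$\lesssim1$ monomials of bounded degree in the moments and the entries of $B$. So its
empirical version satisfies $\hat T\approx T$.

For any product $P$ and $i\neq j$, equations \eqref{eq:key} and \eqref{eq:C} give
$\|P(a_i,a_j)\|\le\|T(P)\|/\alpha$, and so $\|P(u_i,u_j)\|\lesssim\|T(P)\|$. Equation
\eqref{eq:unit} extends the last bound to $i=j$. Since $\|U^{-1}\|\lesssim1$, it
follows that $\|P\|\lesssim\|T(P)\|$. Lemma~\ref{lem:ls} now yields
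$\hat P\approx P_*$.

\emph{Line 3.} Since $P_*(g,\cdot)=U\diag(t)U^{-1}$, we have
\[
U^{-1}\hat P(g,\cdot)\,U=\diag(t)+E,\qquad E\approx0 .
\]
The Gershgorin discs of this real matrix are disjoint, so each contains exactly one
eigenvalue $\hat t_i\approx t_i$. This eigenvalue is real, because its disc is
invariant under conjugation. A real unit eigenvector $v$ for $\hat t_i$ satisfies
$(\hat t_i-t_j)v_j=(Ev)_j$, so $v_j\approx0$ for all $j\ne i$. Rescale it to have
$v_i=1$. These $k$ eigenvectors form a matrix $J\approx I_k$, and the columns of $UJ$
are an eigenbasis of $\hat P(g,\cdot)$.

\emph{Lines 4 and 5.} Rescaling the columns of $R$ does not change $\hat U$, so after
reordering we may take $R=UJ\approx U$. Let $\mathbf 1$ be the all-ones vector.
Lemma~\ref{lem:ls} applied to $U\mathbf 1=\mu$ gives $R^{-1}\hat\mu\approx\mathbf 1$,
and hence $\hat U\approx U$. Applied to $UV=B$, it gives $\hat V\approx V$. Finally,
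$\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, so
\[
\|\hat U\sigma(\hat Vx)-U\sigma(Vx)\|
\le\big(\|\hat U-U\|\,\|\hat V\|+\|U\|\,\|\hat V-V\|\big)\|x\|\lesssim\eta\|x\| .
\qedhere
\]
\end{proof}

\section{Smoothed Analysis for Distinguishing Matrices}\label{sec:smooth}

Nothing above depends on this appendix. Here we reprove
\cite[Theorems 9 and 10]{GKLW}. A Gaussian matrix or vector has independent
$\mathcal N(0,1)$ entries.

\begin{theorem}\label{thm:smooth}
Let the rows of $W$ have norm at most $\tau$, and let $\rho,\lambda\in(0,1]$. Each of
the following holds with probability $1-e^{-\Omega(d)}$.
\begin{enumerate}
\item[(a)] Let $k\le d/5$ and let $G\in\R^{k\times d}$ be Gaussian. For weights
$W+\rho G$ and input $\mathcal N(0,I_d)$, we have $\smin(M)\ge1/\poly(d,\tau,1/\rho)$.
\item[(b)] Let $k\le d/7$ and $\smin(W)\ge\rho$, and let $Q\in\R^{d\times d}$ be
Gaussian. For weights $W$ and input $(1-\lambda)\D+\lambda\,\mathcal N(0,QQ^\top)$, we
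have $\smin(M)\ge\lambda/\poly(d,\tau,1/\rho)$.
\end{enumerate}
\end{theorem}

We use the \emph{leave-one-out bound}: if each of $r$ vectors $b_i$ is at distance at
least $s$ from the span of the others, then
$\|\sum_ic_ib_i\|\ge s\max_i|c_i|\ge s\|c\|/\sqrt r$. We also use the following cases
of \cite[Lemma 1]{LM}. For a Gaussian $g\in\R^p$ and a nonzero $H\succeq0$,
\begin{equation}\label{eq:LM}
\Pr\big[\|g\|^2\ge5p\big]\le e^{-p},\qquad
\Pr\big[g^\top Hg\le\tfrac12\tr H\big]\le e^{-\tr H/(16\|H\|)} .
\end{equation}

\subsection{Gaussian Inputs}

For Gaussian inputs, any well-conditioned $W$ will do.

\begin{lemma}\label{lem:gauss}
Let $x\sim\mathcal N(0,I_d)$, $k<d$, $\smin(W)\ge s>0$ and $\|w_i\|\le\tau$ for all $i$.
Then $\smin(M)\ge1/\poly(d,\tau,1/s)$. Moreover, every $Mc$, viewed as a symmetric
$d\times d$ matrix, acts as a scalar on $\ker W$.
\end{lemma}

\begin{proof}
Here $C_{ij}=\E[F_{ij}(x)(xx^\top-I_d)]$. Let $z\in\ker W$ be a unit vector. The
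function $F_{ij}$ depends only on the component of $x$ orthogonal to $z$, which is
independent of $z^\top x$. Hence $C_{ij}z=0$.

Let $h=Wx$, and let $v_1,\dots,v_k$ be the columns of $W^+$, so that $Wv_l=e_l$. For
$l\ne l'$, two Gaussian integrations by parts give
\[
v_l^\top C_{ij}v_{l'}=\E[\partial_{v_{l'}}\partial_{v_l}F_{ij}]=
\begin{cases}\Pr[h_ih_j<0]&\text{if }\{l,l'\}=\{i,j\},\\0&\text{otherwise.}\end{cases}
\]
The first is valid because $F_{ij}$ is locally Lipschitz. For the second,
$\partial_{v_i}F_{ij}=h_j\mathbf 1\{h_ih_j<0\}$ is Lipschitz on each line parallel to
$v_{l'}$ with $l'\ne i$, since $h_i$ is constant there. The case $l=j$ is symmetric,
and $\partial_{v_l}F_{ij}=0$ for other $l$. The probability above equals
$\theta_{ij}/\pi$, where $\theta_{ij}$ is the angle between $w_i$ and $w_j$, and
$\theta_{ij}\ge\sin\theta_{ij}\ge s/\tau$.

Now $X=Mc$ equals $\kappa I_d+\sum_{i<j}c_{ij}C_{ij}$, where
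$\kappa=c_0+\sum_{i<j}c_{ij}\E[F_{ij}]$. So $X$ acts as $\kappa$ on $\ker W$, and $c$
can be read off from $X$:
\[
\kappa=z^\top Xz,\qquad
c_{ij}=\frac{\pi}{\theta_{ij}}\,v_i^\top(X-\kappa I_d)v_j,\qquad
c_0=\kappa-\sum_{i<j}c_{ij}\E[F_{ij}].
\]
Since $\|v_i\|\le1/s$ and $|\E[F_{ij}]|\le\tau^2$, we get
$\|c\|\le\poly(d,\tau,1/s)\|X\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(a)]
A Gaussian vector in $\R^r$ lies in a given unit ball with probability at most
$2^r(2\pi)^{-r/2}=e^{-\Omega(r)}$. Apply this in the orthogonal complement of any $k-1$
rows of $W+\rho G$. With probability $1-e^{-\Omega(d)}$, every row is at distance at
least $\rho$ from the span of the others, so $\smin(W+\rho G)\ge\rho/\sqrt k$. By
\eqref{eq:LM} we may also assume that the rows have norm at most $\tau+\sqrt{5d}$. Now
apply Lemma~\ref{lem:gauss}.
\end{proof}

\subsection{General Inputs}

\begin{lemma}\label{lem:bilinear}
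Let $\Pi$ be an orthogonal projection on $\R^p\otimes\R^p$ of rank at least $p^2/3$,
and let $g,g'\in\R^p$ be independent Gaussian vectors. Then
$\|\Pi(g\otimes g')\|^2\ge p^2/12$ with probability $1-e^{-\Omega(p)}$.
\end{lemma}

\begin{proof}
The matrix $H=\sum_{l}(I_p\otimes e_l)^\top\Pi(I_p\otimes e_l)$ has trace at least
$p^2/3$ and norm at most $p$. The matrix $H_g=(g\otimes I_p)^\top\Pi(g\otimes I_p)$ has
trace $g^\top Hg$ and norm at most $\|g\|^2$. By \eqref{eq:LM}, with probability
$1-e^{-\Omega(p)}$ we have $\tr H_g\ge p^2/6$ and $\|H_g\|\le5p$. Apply \eqref{eq:LM}
again to $g'^\top H_gg'=\|\Pi(g\otimes g')\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(b)]
Let $M^\D$ be the augmented matrix for weights $W$ and input $\D$, and let $M'$ be the
one for weights $WQ$ and input $\mathcal N(0,I_d)$. Then
\[
Mc=(1-\lambda)M^\D c+\lambda\,QXQ^\top,\qquad X=M'c .
\]
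We can write $WQ=(WW^\top)^{1/2}G$ with $G\in\R^{k\times d}$ Gaussian. As in part (a),
with probability $1-e^{-\Omega(d)}$ we have $\smin(WQ)\ge\rho/\sqrt k$, and the rows of
$WQ$ have norm at most $\tau\sqrt{5d}$. Condition on such a value of $WQ$. By
Lemma~\ref{lem:gauss}, $\|X\|_F\ge\|c\|/\poly(d,\tau,1/\rho)$ for all $c$.

Let $p=\lfloor(d-k)/2\rfloor\ge3k$. We may assume $p\ge6$. Choose
$O_1,O_2\in\R^{p\times d}$ whose $2p$ rows are orthonormal and lie in $\ker W$. Then
$G_1=O_1Q$ and $G_2=O_2Q$ are Gaussian, and independent of each other and of $WQ$. The
matrices $O_1(M^\D c)O_2^\top$ form a fixed space $S$ of dimension at most
$\binom k2+1$, and
\[
\|Mc\|_F\ge\lambda\dist(G_1XG_2^\top,S).
\]

Pass to an orthonormal basis of $\R^d$ whose first $k$ vectors span the rows of $WQ$.
By Lemma~\ref{lem:gauss}, $X$ is now the direct sum of a $k\times k$ block and a
multiple of $I_{d-k}$. The columns $g_l$ of $G_1$ and $g'_l$ of $G_2$ are still
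independent Gaussian vectors. Condition on those with $l>k+1$, and enlarge $S$ by
$\sum_{l>k+1}g_l\otimes g'_l$. Then
\[
G_1XG_2^\top\equiv\sum_{i,j\le k+1}X_{ij}\,g_i\otimes g'_j\pmod S,\qquad
\sum_{i,j\le k+1}X_{ij}^2\ge\|X\|_F^2/d .
\]
By the leave-one-out bound, it suffices to show that each of these $(k+1)^2$ tensors
$g_i\otimes g'_j$ is at distance at least $1$ from the span of $S$ and the others. That
span is contained in
\[
S+\sum_{l\le k+1,\ l\ne i}g_l\otimes\R^p+\sum_{l\le k+1,\ l\ne j}\R^p\otimes g'_l .
\]
This space is independent of $(g_i,g'_j)$, and its codimension is at least
$(p-k)^2-\binom k2-2\ge\frac49p^2-\frac1{18}p^2-2\ge p^2/3$.
Lemma~\ref{lem:bilinear} and a union bound over $i,j$ complete the proof.
\end{proof}

To obtain Theorem~\ref{thm:inf3}, start from an instance that satisfies the three upper
bounds in Theorem~\ref{thm:robust}. Add $\rho$ times a Gaussian matrix to each of $A$
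and $W$, and perturb $\D$ as in part (b). This moves $\D$ by at most $\lambda$ in total
variation. The proof of (a) bounds $\smin$ of the new $W$ from below, and (b) then
bounds $\smin(M)$. By the leave-one-out bound, the new $A$ has
$\smin\ge\rho\delta k^{-3/2}$, and $\smin(Q)\ge\delta d^{-3/2}$, each except with
probability $\delta$. The new $\Sigma$ dominates $\lambda QQ^\top$. Norms and eighth
moments stay polynomially bounded with high probability, and normalizing the rows of
$W$ changes these bounds only by polynomial factors. So Theorem~\ref{thm:robust}
applies with $K=\poly(d,\Gamma,1/\rho,1/\lambda,1/\delta)$, except with probability
$O(\delta)+e^{-\Omega(d)}$.

\end{document}
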